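# When Least Squares Is Unstable: Conditional Consistency and Its Limits for Gaussian Systems with Measured States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stability-guaranteed identification algorithm is needed only on records whose least squares estimate is unstable. Such records are rare, so ordinary consistency says nothing about them. Here we study estimation conditional on such a record. The system has a measured state, a VAR(1) input, nonsingular Gaussian noise and zero initial conditions. On an open set of first order systems, the S⁵ estimator of Rong and Solo converges conditionally to an explicit wrong value. However, if the input noise covariance is known, or there is no input, we construct in every dimension a stable estimator with conditional error of order $T^{-1/2}$, and we prove that this rate is optimal. The unit circle is a sharp threshold: if it is replaced by a circle of radius $r<1$, no estimator is conditionally consistent for all systems with poles inside that circle.

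## 1 Introduction

A system known to be stable can produce a record whose least squares (LS) estimate of the system matrix is unstable, and there are many remedies. Chui and Maciejowski [2] augment the data, Van Gestel et al. [3] regularize, and Lacy and Bernstein [4] solve a semidefinite program. The methods in [5], [6] look for a nearest stable matrix. Jongeneel et al. [7] use an LQR projection and prove finite sample error bounds. Rong and Solo [1] give a closed-form estimator, S⁵, for systems with a first order vector autoregressive (VAR(1)) input, and prove it consistent.

These statistical guarantees are unconditional, and they cannot separate a good remedy from a bad one. Since LS is itself strongly consistent, so is the rule that replaces every unstable LS estimate by the zero matrix.

The simulations in [1] apply a harder test. They keep only the records on which LS is unstable, a fraction as small as 0.069%. The authors note that S⁵ may look inconsistent on these records, and attribute this to the selection. This raises the question of whether *any* estimator is consistent on them. There is reason for doubt, because in the limit the selection puts the dominant LS pole on the unit circle, wherever the true pole lies.

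Two lines of work are related. The first concerns the probabilities of rare records. Bercu et al. [8] obtain the large deviations of scalar LS, Karling et al. [9] those of a pair of scalar sample covariances, and Zamparo and Semeraro [10] those of a quadratic functional of a Gaussian VAR(1). The importance of end values is clear from [8], [10]. The second is selective inference [11], where Meir and Drton [12] give conditions for consistency of conditional maximum likelihood after lasso selection. We know of no earlier conditional guarantee, or conditional lower bound, for stable identification.

In this paper the state is measured, the noise is Gaussian and nonsingular, and the system starts at rest. The poles are known to have modulus below $r\le1$, and we condition on LS violating this bound. We establish

1. in Section 5, the conditional bias of S⁵ for a family of first order systems, with $r=1$;
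2. in Sections 6 and 7.1, a stable estimator with conditional error of order $T^{-1/2}$, when $r=1$ and the input noise covariance is known;
3. in Section 7.2, a matching lower bound for all estimators;
4. in Section 7.3, for each $r<1$, systems on which conditional consistency is impossible.

Sections 2–4 give the model and the tools. Four devices are borrowed: Durbin's recentring of the density of a sufficient statistic [13], the conditional limit principle [14], the variational description of Riccati solutions [15], and Le Cam's two point method [16].

The notation is as follows. $A'$ is the transpose, $\rho(A)$ the spectral radius, $\|\cdot\|$ the Frobenius norm, and $\|z\|_W^2=z'Wz$. The positive constants $c,C$ do not depend on $T$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

## 2 State Space Modeling

The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^m$ obey
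$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_{t+1}=A_uu_t+v_t, \tag{2.1}$$
where $n\ge1$ and $m\ge0$. Fix $r\in(0,1]$. Ordinary stability is the case $r=1$.

**Assumption A1.** The sequences $w_t,v_t$ are independent of each other, iid, zero mean and Gaussian, with covariances $Q_w>0$, $Q_v>0$. Also $x_0=0$, $u_0=0$, and $x_t,u_t$ are measured for $t\le T$.

**Assumption A2.** $\rho(A)<r$ and $\rho(A_u)<1$.

**Assumption A3.** $Q_v$ is known.

**Remarks 1.**

(i) Equation (2.1) is also the output recursion of the innovations model in [1] with $C=I$, $K=A$. We do not analyze the subspace step that estimates a latent state.

(ii) A3 holds for a designed input and is empty when $m=0$. Only the number $\operatorname{tr}Q_v^{-1}$ will be used.

Put $N=n+m$ and $z_t=[x_t',u_t']'$. Then $z_t$ is a VAR(1) with parameter $\theta=(F,Q)$, where
$$F=\begin{bmatrix}A&B\\0&A_u\end{bmatrix},\qquad Q=\operatorname{diag}(Q_w,Q_v).$$
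Introduce the sample moments and the scaled end value
$$S=\begin{bmatrix}S_{00}&S_{01}\\S_{10}&S_{11}\end{bmatrix},\qquad S_{ij}=\frac1T\sum_{t=0}^{T-1}z_{t+i}z_{t+j}',\qquad \eta=\frac{z_T}{\sqrt T}.$$
Since $z_0=0$, we have $S_{11}=S_{00}+\eta\eta'$. So $S$ is a function of $s=(S_{00},S_{10},\eta)$. Let $\mathcal S$ be the open set of such triples with $S>0$, let $k$ be its dimension, and write $s_T$ for the observed triple.

On $\mathcal S$ define the forwards and backwards regressions
$$\hat F=S_{10}S_{00}^{-1},\quad \hat Q=S_{11}-\hat FS_{01},\quad G=S_{01}S_{11}^{-1},\quad R=S_{00}-GS_{10}.$$
The matrix $G$ is always stable, because $S_{11}=GS_{11}G'+R+\eta\eta'$. The LS estimate $[\hat A_*,\hat B]$ consists of the first $n$ rows of $\hat F$. Set
$$\varrho(s)=\rho(\hat A_*),\qquad \mathcal S_r=\{s\in\mathcal S:\varrho(s)\ge r\},\qquad \mathcal E_T=\{s_T\in\mathcal S_r\}.$$
We write $\bar P_\theta$ and $\bar{\mathrm E}_\theta$ for probability and expectation given $\mathcal E_T$. An estimator is *conditionally consistent* at $\theta$ if it converges to $A$ in $\bar P_\theta$-probability.

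## 3 Review of S⁵ and Spectral Factorization

For a sequence $y_t$ with sample moments $S_{y,ij}$, the correlation stable estimate is $\mathrm{CS}(y)=S_{y,10}S_{y,00}^{-1/2}S_{y,11}^{-1/2}$. With measured states, S⁵ [1] computes $\hat A_u$, $\hat M$ and $\hat A$ from
$$\hat A_u=\mathrm{CS}(u),\qquad \hat A_*\hat M-\hat M\hat A_u+\hat B=0,\qquad \hat A=\mathrm{CS}(x-\hat Mu). \tag{3.1}$$

Next, identify a real symmetric $2N\times2N$ matrix $\Omega$ with a quadratic form $\Omega(z,z^+)$. Its *symbol* is
$$\Omega_{00}+\Omega_{11}+\Omega_{01}e^{j\omega}+\Omega_{10}e^{-j\omega}.$$
Call $\Omega$ *admissible* if the symbol is positive definite for all $\omega$. The admissible matrices form an open convex set. Write $\Omega_{F,Q}(z,z^+)=\|z^+-Fz\|^2_{Q^{-1}}$.

**Theorem 1.** Matrix Fejér–Riesz theorem [17]. *If $\Omega$ is admissible, there is a unique real pair with $F(\Omega)$ stable and $Q(\Omega)>0$ such that $\Omega_{F(\Omega),Q(\Omega)}$ has the same symbol as $\Omega$.*

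**Corollary 1.** *This pair depends smoothly on the symbol. With $V(\Omega)=Q(\Omega)^{-1}-\Omega_{11}$, every square summable sequence satisfies*
$$\sum_{t\ge0}\Omega(z_t,z_{t+1})=z_0'V(\Omega)z_0+\sum_{t\ge0}\|z_{t+1}-F(\Omega)z_t\|^2_{Q(\Omega)^{-1}}. \tag{3.2}$$
*For each $z$, the function $z'V(\Omega)z$ is concave in $\Omega$.*

*Proof.* Put $Y=Q(\Omega)^{-1}$ and $F=F(\Omega)$. Matching symbols gives
$$F=-Y^{-1}\Omega_{10},\qquad Y+\Omega_{01}Y^{-1}\Omega_{10}=\Omega_{00}+\Omega_{11}.$$
The derivative of this Riccati equation in $Y$ is $dY-F'\,dY\,F$, which is invertible. The implicit function theorem gives smoothness.

Matching symbols also gives $\Omega_{F,Q(\Omega)}=\Omega+\operatorname{diag}(-V,V)$, and (3.2) follows by telescoping. Thus $z'V(\Omega)z$ is the minimum of the left side of (3.2) over sequences starting at $z$. A minimum of linear functions of $\Omega$ is concave. □

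## 4 The Sample Moments under Conditioning

For $s\in\mathcal S$ introduce the backwards form $\Omega_b(z,z^+)=\|z-Gz^+\|^2_{R^{-1}}$. It is admissible because $G$ is stable. Block inversion gives
$$S^{-1}=\Omega_b+\operatorname{diag}(0,S_{11}^{-1})=\Omega_{\hat F,\hat Q}+\operatorname{diag}(S_{00}^{-1},0). \tag{4.1}$$
Define
$$L_\theta(s)=\operatorname{tr}(\Omega_\theta S)-\log\det(Q^{-1}R)-N. \tag{4.2}$$
Put $\Delta=\hat F-F$. Since $\det S=\det S_{11}\det R=\det S_{00}\det\hat Q$, we also have
$$L_\theta=\operatorname{tr}(Q^{-1}\Delta S_{00}\Delta')+\big[\operatorname{tr}(Q^{-1}\hat Q)-\log\det(Q^{-1}\hat Q)-N\big]+\log(1+\eta'S_{00}^{-1}\eta). \tag{4.3}$$
Each of the three terms is nonnegative.

**Lemma 1.** *Assume A1, and let $\theta$ range over a compact set with $F$ stable. The following hold uniformly in $\theta$, for large $T$.*

*(a) For each compact $K\subset\mathcal S$, uniformly over Borel sets $\mathcal B\subset K$,*
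$$P_\theta(s_T\in\mathcal B)\asymp T^{k/2}\int_{\mathcal B}e^{-TL_\theta(s)/2}\,ds.$$

*(b) $\mathrm E_\theta e^{cT\operatorname{tr}S}\le e^{CT}$. For each $b>0$ there is a compact $K\subset\mathcal S$ such that $P_\theta(s_T\notin K)\le e^{-bT}$ and $L_\theta\ge2b$ outside $K$.*

*Proof.* (a) Fix $s\in K$, with its $G,R,\eta$. All bounds below are uniform on $K$. In particular $\|G^t\|\le C\beta^t$ for some $\beta<1$.

Run the backwards chain $z_t=Gz_{t+1}+\epsilon_t$, with iid $\epsilon_t\sim\mathcal N(0,R)$, from $z_T=\sqrt T\eta$. The density $\pi_T$ of $z_0$ at zero satisfies $\pi_T\asymp1$. Conditioning on $z_0=0$ gives a Gaussian bridge $(z_1,\dots,z_{T-1})$ with density
$$\pi_T^{-1}\det(2\pi R)^{-T/2}\exp\Big(-\tfrac12\sum_{t<T}\Omega_b(z_t,z_{t+1})\Big).$$
The ratio of the $P_\theta$ density of $(z_1,\dots,z_T)$ to this density is a continuous function of the sample moments. Since $\operatorname{tr}(\Omega_bS)=N$, it equals $\pi_Te^{-TL_\theta(s)/2}$ when $s_T=s$. The change of variable from $z_T$ to $\eta$ contributes $T^{N/2}$. So it suffices to show that, under the bridge, $\sqrt T$ times the deviation of the sample pair $(S_{00},S_{10})$ from its value at $s$ has a continuous density that is $\asymp1$ at zero.

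*The mean.* Before conditioning, the expected moments obey
$$\bar S_{01}=G\bar S_{11},\qquad \bar S_{00}=G\bar S_{11}G'+R,\qquad \bar S_{11}=\bar S_{00}+\eta\eta'+O(1/T).$$
The blocks at $s$ obey the same equations with no error term. As $G$ is stable, $\bar S=S+O(1/T)$. Conditioning replaces $z_t$ by $z_t-K_tz_0$, where the regression coefficient satisfies $\|K_t\|\le C\beta^t$. This changes the $t$-th expected summand by $O(\beta^t+\sqrt T\beta^T)$. Hence the scaled deviation has mean $O(T^{-1/2})$.

*The fluctuation.* The precision matrix of the bridge is block Toeplitz with the symbol of $\Omega_b$, so its eigenvalues lie in $[c,C]$. The mean of the bridge has norm $O(\sqrt T)$. Take a linear combination of the scaled deviation, with coefficient vector $\nu$. Its quadratic part is $T^{-1/2}$ times a symmetric block tridiagonal Toeplitz matrix, with operator norm at most $C\|\nu\|$ and squared Frobenius norm at least $cT\|\nu\|^2$. After whitening and diagonalizing, the centred combination is
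$$\sum_i\big[\mu_i(g_i^2-1)+l_ig_i\big],$$
where the $g_i$ are $N(T-1)$ independent standard normals and
$$\max_i|\mu_i|\le C\|\nu\|/\sqrt T,\qquad \sum_i\mu_i^2\asymp\|\nu\|^2,\qquad \sum_il_i^2\le C\|\nu\|^2.$$
So for bounded $\nu$ the characteristic function is $\exp(-\nu'\Sigma_T\nu/2+O(T^{-1/2}))$, with $cI\le\Sigma_T\le CI$.

Moreover, at least $cT$ of the $\mu_i^2$ exceed $c\|\nu\|^2/T$. So for all $\nu$ the modulus of the characteristic function is at most
$$\prod_i(1+4\mu_i^2)^{-1/4}\le(1+c\|\nu\|^2/T)^{-cT}.$$
This bound decreases in $T$ and is eventually integrable. By Fourier inversion, the centred density is continuous and uniformly within $o(1)$ of the $\mathcal N(0,\Sigma_T)$ density. This proves (a).

(b) The covariance of $(z_1,\dots,z_T)$ has bounded operator norm, which gives the exponential moment. Hence $P_\theta(\operatorname{tr}S>C_b)\le e^{-2bT}$ for some $C_b$.

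For a unit vector $d=[d_0',d_1']'$ put $y_t=d_0'z_t+d_1'z_{t+1}$. Given $z_0,\dots,z_{t-1}$, this is Gaussian with variance $\|d_0+F'd_1\|_Q^2+\|d_1\|_Q^2\ge c$. Condition successively along odd $t$, and apply Markov's inequality to $\exp(-\sum y_t^2/\varepsilon)$. We get
$$P_\theta(d'Sd\le4\varepsilon)\le e^{4T}(1+2c/\varepsilon)^{-\lfloor T/2\rfloor/2}.$$
If $\operatorname{tr}S\le C_b$ and $S$ has an eigenvalue below $\varepsilon$, then $d'Sd\le4\varepsilon$ for some $d$ in a fixed finite $\sqrt{\varepsilon/C_b}$-net of the sphere. So $K=\{S\ge\varepsilon I,\ \operatorname{tr}S\le C_b\}$ has the required probability when $\varepsilon$ is small. Applying (a) to small balls outside $K$ shows that $L_\theta\ge2b$ there. □

**Lemma 2.** *Let $\theta_0$ satisfy A1, A2. Then $L_{\theta_0}$ attains a minimum $L^*>0$ over $\mathcal S_r$, on a compact set $\mathcal M$, and*
$$T^{-1}\log P_{\theta_0}(\mathcal E_T)\to-L^*/2.$$
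*For each open $U\supset\mathcal M$ we have $\bar P_\theta(s_T\notin U)\le e^{-cT}$, for all large $T$ and all $\theta$ near $\theta_0$.*

*Proof.* The set $\mathcal S_r$ contains $(I,e_1e_1',e_1)$. Multiplying $S_{10}$ by $1+\varepsilon$ shows that each of its points is a limit of interior points.

Take $K$ from Lemma 1(b), with $2b>1+\inf_{\mathcal S_r}L_{\theta_0}$. The minimum is then attained, and only in $K$. It is positive by (4.3).

Lemma 1(a) on a small interior ball gives $P_{\theta_0}(\mathcal E_T)\ge e^{-T(L^*+\varepsilon)/2}$. On $K\cap\mathcal S_r$ it gives the matching upper bound. On the compact set $(K\cap\mathcal S_r)\setminus U$ the minimum of $L_{\theta_0}$ exceeds $L^*$, which gives the last claim at $\theta_0$. The strict inequalities persist for nearby $\theta$, since $L_\theta(s)$ is jointly continuous. □

## 5 The Conditional Bias of S⁵

**Result I.** *Assume A1, A2 with $r=1$, $n=1$ and any $m$. Suppose $A=a\in(0,1)$ is not an eigenvalue of $A_u$. Let $M$ solve $aM-MA_u+B=0$, and suppose*
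$$\kappa:=MQ_vM'/Q_w<1/(2-a).$$
*Then $P_\theta(\mathcal E_T)=(2-a)^{-T+o(T)}$. In $\bar P_\theta$-probability, the S⁵ estimate (3.1) satisfies*
$$\hat A\to\sqrt{\frac{1-\kappa(1-a)}{2-a}}\;>\;\frac1{2-a}\;>\;a.$$

*Proof.* We find $\mathcal M$. For $s\in\mathcal S_1$, let $(x,u,x^+,u^+)$ be zero mean Gaussian with covariance $S$. Put
$$q=Q_w,\quad\alpha=1-a,\quad\phi=\frac1{2-a},\quad \hat a=\hat A_*,\quad p=\operatorname{var}(x|u),\quad\hat q=\operatorname{var}(x^+|x,u),$$
and $\sigma^2=\mathrm E(x^+-ax-Bu)^2$. Factoring $\det R$ splits (4.2) into $L_x+L_u$, where
$$L_x=\sigma^2/q-1-\log\big(\operatorname{var}(x|u,x^+,u^+)/q\big),$$
$$L_u=\mathrm E\|u^+-A_uu\|^2_{Q_v^{-1}}-m-\log\det\big(Q_v^{-1}\operatorname{var}(u|x^+,u^+)\big).$$

Since $\operatorname{var}u^+\ge\operatorname{var}u$, we have
$$\det\operatorname{var}(u|x^+,u^+)\le\det\operatorname{var}(u|u^+)\le\det\operatorname{var}(u^+|u).$$
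Hence $L_u\ge0$.

Next, $\sigma^2\ge\hat q+(\hat a-a)^2p$ and $\operatorname{var}(x|u,x^+)^{-1}=\hat a^2/\hat q+1/p$. Using $y-1\ge\log y$ and then the Cauchy–Schwarz inequality,
$$L_x\ge\log\big[(\hat q+(\hat a-a)^2p)(\hat a^2/\hat q+1/p)\big]\ge2\log(|\hat a|+|\hat a-a|)\ge2\log(2-a).$$
All these inequalities are equalities exactly when the following hold.

1. $\operatorname{var}u^+=\operatorname{var}u$, and $v=u^+-A_uu$ is independent of $u$ with covariance $Q_v$.
2. $u$ and $x^+$ are independent given $u^+$.
3. $\mathrm E[x^+-ax-Bu\,|\,u]=0$.
4. $x$ and $u^+$ are independent given $(u,x^+)$.
5. $\hat a=1$, $\hat q=\alpha p$ and $p=q\phi/\alpha$.

These conditions determine $S$. By 1, $u$ has its stationary covariance and the input part of $\eta$ is zero. So $\mathrm E[x|u]=Hu$ and $\mathrm E[x^+|u^+]=Hu^+$ with the same $H$. By 2 and 3, $HA_u=aH+B$, so $H=M$.

Put $\xi=x-Mu$ and $\xi^+=x^+-Mu^+$. Then $u,v,\xi^+$ are independent. By 5, the variable $x^+-\mathrm E[x^+|u]=\xi^++Mv$ has variance $p+\hat q=p/\phi$, and has covariance $p$ with $\xi$. Together with 4, this gives
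$$\operatorname{var}\xi^+=p(1-\kappa\alpha)/\phi,\qquad \xi=\phi(\xi^++Mv)+\epsilon, \tag{5.1}$$
where $\epsilon$ is independent of $(u,v,\xi^+)$ and has variance $(1-\phi)p$.

Conversely, (5.1) defines a matrix $S>0$ satisfying 1–5. For this matrix $S_{11}-S_{00}=q(\phi-\kappa)e_1e_1'$, so it arises from points of $\mathcal S_1$, namely those with $\eta=\pm\sqrt{q(\phi-\kappa)}\,e_1$. These two points form $\mathcal M$, and $L^*=2\log(2-a)$.

At this $S$ we have $\hat A_u=A_u$, $\hat A_*=1$ and $\hat B=MA_u-M$. The Sylvester equation in (3.1) is therefore nonsingular, with solution $\hat M=M$. By (5.1),
$$\hat A=\frac{\operatorname{cov}(\xi^+,\xi)}{\sqrt{p\operatorname{var}\xi^+}}=\sqrt{\phi(1-\kappa\alpha)}.$$
The estimate is continuous in $S$ at this point, so Lemma 2 gives the limit. Finally $1-\kappa\alpha>1-\phi\alpha=\phi$, and $a(2-a)<1$. □

**Remarks 2.**

(i) Take $\kappa=0$. For $a=0.5$ the limit is about $0.816$. For $a=0.995$ it is about $0.9975$, so S⁵ reports half the true stability margin.

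(ii) Since $\hat A_*\to1$, any continuous function of $\hat A_*$ alone has a conditional limit that does not depend on $a$.

(iii) For $m=0$, the exponent $\log(2-a)$ agrees with the scalar rate function in [8].

## 6 Conditionally Consistent Stable Identification

We return to general $n,m$. We shall see that the selection displaces the fitted model along one direction, which the data reveal, by an unknown amount. A concavity argument then determines that amount.

### 6.1 Recovering the System from Its Rare Records

Call $s$ *regular* if the eigenvalues of $\hat A_*$ of largest modulus are nonzero and form either one simple real eigenvalue or one simple conjugate pair. Near such a point $\varrho$ is smooth. If $\mu$ is a dominant eigenvalue, with left and right eigenvectors normalized by $g'h=1$, then $\nabla\rho(\hat A_*)=\operatorname{Re}(\bar\mu gh')/|\mu|$. Define
$$J(z,z^+)=(z^+-\hat Fz)'\operatorname{diag}\big(\nabla\rho(\hat A_*),0\big)S_{00}^{-1}z.$$
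Since $d\hat F=(dS_{10}-\hat F\,dS_{00})S_{00}^{-1}$, we have $d\varrho=\operatorname{tr}(J\,dS)$. Note that $J_{11}=0$.

Let $\mathcal D$ be the interval of $\lambda\ge0$ on which $\Omega_b+\lambda J$ is admissible. Let $F_\lambda,Q_\lambda,V_\lambda$ be the matrices that Section 3 assigns to $\Omega_b+\lambda J$. Introduce
$$f_1(\lambda)=\eta'V_\lambda\eta,\qquad f_2(\lambda)=\operatorname{tr}\,(Q_\lambda^{-1})_{uu}-\operatorname{tr}Q_v^{-1},$$
where $uu$ denotes the trailing $m\times m$ block. Because $Q_\lambda^{-1}=V_\lambda+(\Omega_b)_{11}$, both functions are concave on $\mathcal D$, by Corollary 1.

The quantities at $\lambda=0$ are defined for every $s\in\mathcal S$, and
$$V_0>0;\qquad \eta=0\ \Rightarrow\ (F_0,Q_0)=(\hat F,\hat Q). \tag{6.1}$$
Indeed, by (3.2), $z'V_0z$ is the sum of the nonnegative form $\Omega_b$ along $z_t=F_0^tz$. If it vanishes, then $z=G^tz_t\to0$. If $\eta=0$, then $S_{00}=\hat FS_{00}\hat F'+\hat Q$, so $\hat F$ is stable, and (4.1) shows that $\Omega_b$ and $\Omega_{\hat F,\hat Q}$ have the same symbol.

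By (4.1), $d\log\det R=\operatorname{tr}(\Omega_b\,dS)$. So, with $D=\Omega_\theta-\Omega_b-\lambda J$, the gradient in the coordinates $s$ is
$$\nabla L_\theta-\lambda\nabla\varrho=(D_{00}+D_{11},\ 2D_{10},\ 2D_{11}\eta). \tag{6.2}$$
For $\lambda=0$ this needs no regularity. The first two entries determine the symbol of $D$. For $\lambda\in\mathcal D$ we also have $D_{11}=V_\lambda+Q^{-1}-Q_\lambda^{-1}$.

**Lemma 3.** *Let $\theta$ satisfy A1, A2, and let $s$ minimize $L_\theta$ over $\mathcal S_r$.*

*(a) $\varrho(s)=r$, $s$ is regular, and $\nabla L_\theta=\lambda_*\nabla\varrho\ne0$ for some $\lambda_*>0$.*

*(b) $\lambda_*\in\mathcal D$, $(F_{\lambda_*},Q_{\lambda_*})=(F,Q)$, and $f_1(\lambda_*)=f_2(\lambda_*)=0$.*

*(c) If $r=1$, or if $(A,B)$ is reachable, then $\max\{f_1(0),f_2(0)\}>0$.*

*Proof.* (a) Suppose $\nabla L_\theta(s)=0$. Then (6.2) gives $(F_0,Q_0)=(F,Q)$ and $V_0\eta=0$. By (6.1), $\eta=0$ and $\hat F=F$, which contradicts $\varrho(s)\ge r$. So the gradient is nonzero, and hence $\varrho(s)=r$.

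Consider the cluster of eigenvalues of $\hat A_*$ that have modulus $r$ at $s$. Near $s$, let $\gamma$ be the geometric mean of their moduli. It is smooth, because the product over an isolated cluster is analytic in the matrix. Scaling $S_{10}$ shows that $\nabla\gamma\neq0$. Since $\gamma\le\varrho$, the point $s$ locally minimizes $L_\theta$ subject to $\gamma\ge r$. Therefore $\nabla L_\theta=\lambda_*\nabla\gamma$ with $\lambda_*>0$.

Suppose the cluster occupies two or more diagonal blocks of a real Schur form of $\hat A_*$. By changing $S_{10}$, multiply one of these blocks by $1-t$. This keeps $\varrho=r$, while $\gamma$, and so $L_\theta$, decreases to first order in $t>0$. That contradicts minimality. So $s$ is regular, and $\gamma=\varrho$ near $s$.

(b) This follows from (a), (6.2) and the uniqueness in Theorem 1.

(c) If $\eta\ne0$, then $f_1(0)>0$ by (6.1). So let $\eta=0$, in which case $F_0=\hat F$ is stable.

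The form $J$ vanishes along $z_t=\hat F^tz$. Applying (3.2) to this sequence, at $\lambda=0$ and at $\lambda_*$, gives
$$z'(Q_0^{-1}-Q^{-1})z=z'(V_0-V_{\lambda_*})z=\sum_{t\ge0}\|(\hat F-F)\hat F^tz\|^2_{Q^{-1}}.$$
Summing over the last $m$ coordinate vectors shows that $f_2(0)\ge0$.

Suppose $f_2(0)=0$. Then $\hat F=F$ on the smallest $\hat F$-invariant subspace containing $0\oplus\mathbb R^m$. Write this subspace as $\mathcal Z=\mathcal R\oplus\mathbb R^m$. It follows that $\mathcal R$ is $A$-invariant, that it contains the range of $B$, and that $\hat A_*=A$ on $\mathcal R$.

If $(A,B)$ is reachable, then $\hat A_*=A$, contradicting $\varrho(s)=r$. In any case, the map induced by $\hat A_*$ on $\mathbb R^n/\mathcal R$ is the map induced by $\hat F$ on $\mathbb R^N/\mathcal Z$, which is stable. So $\rho(\hat A_*)<1$, a contradiction when $r=1$. □

A concave function that is positive at $0$ has at most one positive zero. So in case (c) the minimizer $s$ and the number $\operatorname{tr}Q_v^{-1}$ determine $\lambda_*$, and with it the whole system.

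### 6.2 The Stable Estimator

**Algorithm.**

(I) If $\rho(\hat A_*)<r$, set $\tilde A=\hat A_*$.

(II) Otherwise, if $s_T$ is regular, choose measurably a $\hat\lambda\in\mathcal D$ that minimizes $|f_1|+|f_2|$ to within $1/T$. Let $\tilde A$ be the leading $n\times n$ block of $F_{\hat\lambda}$, provided its spectral radius is below $r$.

(III) In all remaining cases, set $\tilde A=0$.

**Remarks 3.**

(i) Step (II) is a search over one scalar. Each evaluation solves one Riccati equation.

(ii) For $n=1$, $m=0$, the equation $f_1=0$ has a closed-form solution. It gives $F_\lambda=2S_{10}/S_{00}-S_{11}/S_{10}$ whenever this number lies in $(-1,1)$. At the limit point in Result I, this equals $2-(2-a)=a$.

## 7 Asymptotic Analysis

### 7.1 Conditional Consistency of $\tilde A$

**Result II.** *Assume A1–A3. Suppose that $r=1$, or that $(A,B)$ is reachable at $\theta_0$. Then $\rho(\tilde A)<r$ on every record, and $\theta_0$ has a neighbourhood $\Theta$ such that, for large $T$,*
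$$\sup_{\theta\in\Theta}\bar{\mathrm E}_\theta\min\{1,\|\tilde A-A\|^2\}\le C/T.$$
*Unconditionally, $\tilde A=\hat A_*$ except with exponentially small probability.*

*Proof.* The first claim holds by construction, and the last follows from Lemma 2. Let $\mathcal M$ be the set of minimizers for $\theta_0$. By Lemma 3(a), near $\mathcal M$ we may define the smooth functions
$$\lambda_\circ=\frac{\langle\nabla L_\theta,\nabla\varrho\rangle}{\|\nabla\varrho\|^2},\qquad X=\nabla L_\theta-\lambda_\circ\nabla\varrho.$$
By Lemma 3 and compactness, there are a relatively compact open $U\supset\mathcal M$ and a neighbourhood $\Theta$ on which
$$c\le\lambda_\circ\le C,\qquad\max\{f_1(0),f_2(0)\}\ge c.$$
Shrinking $U$ and $\Theta$ makes $\|X\|$ as small as we wish, without changing these constants.

*Step 1: the error is controlled by $X$.* Let $s\in U\cap\mathcal S_r$. By (6.2), the symbol of $\Omega_b+\lambda_\circ J$ is within $C\|X\|$ of that of $\Omega_\theta$. So $\lambda_\circ\in\mathcal D$, and Corollary 1 gives $\|Q_{\lambda_\circ}^{-1}-Q^{-1}\|\le C\|X\|$. Together with the last entry of (6.2), this yields
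$$|f_1(\lambda_\circ)|+|f_2(\lambda_\circ)|\le C\|X\|.$$
The same sum at $\hat\lambda$ is therefore at most $C\|X\|+1/T$.

Let $f$ be one of $f_1,f_2$ with $f(0)\ge c$. By concavity, every $\lambda\in\mathcal D$ other than $\lambda_\circ$ satisfies
$$\frac{f(\lambda)-f(\lambda_\circ)}{\lambda-\lambda_\circ}\le\frac{f(\lambda_\circ)-f(0)}{\lambda_\circ}\le-c.$$
Hence $|\hat\lambda-\lambda_\circ|\le C(\|X\|+1/T)$. Applying Corollary 1 again,
$$\|F_{\hat\lambda}-F\|\le C(\|X\|+1/T). \tag{7.1}$$
For small $U,\Theta$ and large $T$, the leading block of $F_{\hat\lambda}$ thus has spectral radius below $r$, and so it equals $\tilde A$.

*Step 2: $X$ is of order $T^{-1/2}$.* Take a smooth $\chi$ with values in $[0,1]$, supported in $U$ and equal to $1$ near $\mathcal M$. The field $X$ is tangent to the boundary $\{\varrho=r\}$, and $\langle X,\nabla L_\theta\rangle=\|X\|^2$. The divergence theorem for $\chi Xe^{-TL_\theta/2}$ therefore has no boundary term, and it gives
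$$\frac T2\int_{\mathcal S_r}\chi\|X\|^2e^{-TL_\theta/2}\,ds=\int_{\mathcal S_r}\operatorname{div}(\chi X)\,e^{-TL_\theta/2}\,ds\le C\int_{\mathcal S_r\cap U}e^{-TL_\theta/2}\,ds.$$
By Lemma 1(a), $\bar{\mathrm E}_\theta[\chi\|X\|^2]\le C/T$. By Lemma 2, after shrinking $\Theta$ once more, $\bar P_\theta(\chi(s_T)\ne1)\le e^{-cT}$. Combining these bounds with (7.1) completes the proof. □

**Remarks 4.**

(i) The minimizers of $L_\theta$ need not be unique or nondegenerate, and $A$ and $A_u$ may share eigenvalues.

(ii) If $\eta\neq0$ throughout $\mathcal M$, the proof works with $f_1$ alone, so A3 can be dropped. This covers all the systems of Result I. There the bias is removed using no more information than S⁵ has.

### 7.2 A Lower Bound on the Rate

Standard lower bounds do not apply directly, since conditioning on a rare event changes the information in the data.

**Result III.** *Assume A1, A2, with any $r\in(0,1]$, and let $\Theta$ be any neighbourhood of $\theta_0$. There is $c>0$ such that, for all large $T$ and every estimator $\check A$,*
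$$\sup_{\theta\in\Theta}\bar P_\theta\big(\|\check A-A\|\ge c/\sqrt T\big)\ge1/4.$$
*This holds even if all parameters other than $A$ are known.*

*Proof.* Consider the systems $A_0+ae_1e_1'$, $0\le a\le\delta$, with $\delta$ small. Their log likelihood ratio against $\theta_0$ has the form $aY_1-a^2Y_2/2$, where $|Y_1|+|Y_2|\le CT\operatorname{tr}S$.

Lemma 1(a) on a fixed ball in $\mathcal S_r$ gives $P_a(\mathcal E_T)\ge e^{-CT}$. By Jensen's inequality and Lemma 1(b),
$$\exp(cT\,\bar{\mathrm E}_a\operatorname{tr}S)\le e^{CT}/P_a(\mathcal E_T).$$
So $\bar{\mathrm E}_a(|Y_1|+|Y_2|)\le CT$, uniformly in $a$.

Take the grid $a=ih$, $0\le i\le d=\lfloor\delta/h\rfloor$, with conditional expectations $\bar{\mathrm E}_i$. In the symmetrized Kullback–Leibler divergence between neighbouring conditional laws, the normalizing constants cancel. That divergence is
$$\mathcal K_i=h(\bar{\mathrm E}_{i+1}-\bar{\mathrm E}_i)\big[Y_1-(i+\tfrac12)hY_2\big].$$
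Summation by parts gives
$$\frac1h\sum_{i<d}\mathcal K_i=\bar{\mathrm E}_d\big[Y_1-(d-\tfrac12)hY_2\big]-\bar{\mathrm E}_0\big[Y_1-\tfrac12hY_2\big]+h\sum_{0<i<d}\bar{\mathrm E}_iY_2\le CT.$$
So $\mathcal K_i\le Ch^2T$ for some $i$.

Take $h=2c/\sqrt T$, with $c$ small enough that this bound is at most $1/2$. By Pinsker's inequality, the two laws are within $1/2$ in total variation. Their system matrices are $h$ apart, so the two probabilities of an error of at least $h/2$ sum to at least $1/2$. □

### 7.3 Impossibility inside the Unit Circle

**Result IV.** *Fix $r\in(0,1)$, $n\ge1$, $m\ge0$, a stable $A_u$ and $Q_v>0$. There is a family of systems $\theta_a$, indexed by an interval $a_0<a<r$, with this input model, satisfying A1, A2 and $\rho(A)=a$, whose conditional laws $\bar P_{\theta_a}$ are mutually contiguous. Any estimator is conditionally consistent for at most one member of the family.*

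*Proof.* Let the first state be an autoregression with coefficient $a$ and noise variance
$$q=1+\frac{(r-a)^2}{1-r^2}.$$
Let it be independent of the input and of the other $n-1$ states, which form any fixed system with spectral radius below $r$.

Put $\mu=r-a/q$ and $\delta=1/q-1$. Then $\mu>0$ for $0<a<r$, and $\mu,\delta\to0$ as $a\uparrow r$. Comparing coefficients verifies the identity
$$(y^+-ay)^2/q=(y^+-ry)^2+2\mu y(y^+-ry)+\delta\big((y^+)^2-y^2\big).$$
Write $L_a$ for $L_{\theta_a}$, and let $\ell(s)$ be the $(1,1)$ entry of $S_{10}-rS_{00}$. The identity gives
$$L_a=L_r+2\mu\ell+\delta\eta_1^2+\log q. \tag{7.2}$$

Because $r<1$, the system $\theta_r$ is stable. Let $\Pi$ be its stationary covariance and $F$ its transition matrix, and put $s^\circ=(\Pi,F\Pi,0)$. By (4.3), $s^\circ$ is the only zero of $L_r$.

The Lyapunov equation $S_{00}=\hat FS_{00}\hat F'+\hat Q-\eta\eta'$ shows that $(\hat F,\hat Q,\eta)$ are smooth coordinates near $s^\circ$. So (4.3) also gives $L_r\asymp\|s-s^\circ\|^2$ on a small neighbourhood $U$ of $s^\circ$.

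The point $s^\circ$ is regular, with $\varrho=r$, $\ell=0$ and $d\varrho=(1-r^2)\,d\ell$. Thus on $U$,
$$(1-r^2)\ell=\varrho-r+O(\|s-s^\circ\|^2). \tag{7.3}$$
It follows from (7.2) that, for each $a<r$ close enough to $r$,
$$L_a(s)-L_a(s^\circ)\asymp\|s-s^\circ\|^2+(\varrho-r)\quad\text{on }U\cap\mathcal S_r, \tag{7.4}$$
with constants depending on $a$.

As $a\uparrow r$, $L_a\to L_r$ uniformly on compact sets. With Lemma 1(b), this shows that $L_a$ stays bounded away from zero outside $U$, while $L_a(s^\circ)=\log q\to0$. So for $a$ in some interval $(a_0,r)$, the point $s^\circ$ is the only minimizer of $L_a$ over $\mathcal S_r$. By Lemma 2, $\bar P_{\theta_a}(s_T\in U)\to1$.

Use local coordinates centred at $s^\circ$, the first being $\varrho-r$. Multiply the first by $T$ and the others by $\sqrt T$, and call the result $y$. By Lemma 1(a) and (7.4), the conditional density of $y$ on the image of $U$ is at most
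$$C\exp\big(-c(y_1+y_2^2+\dots+y_k^2)\big),\qquad y_1\ge0.$$
So $y$ is tight. By (7.3), $T\ell$ is then tight under each $\bar P_{\theta_a}$, and so is $T\eta_1^2$.

Now take two members of the family, with conditional laws $\bar P$ and $\bar P'$. By (7.2), the likelihood ratio of the whole record is $d\bar P'/d\bar P=c_Te^{Y_T}$. Here $c_T$ is nonrandom, and $Y_T$ is a fixed linear combination of $T\ell$ and $T\eta_1^2$. Tightness under $\bar P$ bounds $c_T$ from above. So for all events $\mathcal B_T$ and all $b>0$,
$$\bar P'(\mathcal B_T)\le\bar P'(|Y_T|>b)+Ce^b\bar P(\mathcal B_T).$$
By tightness under $\bar P'$, $\bar P(\mathcal B_T)\to0$ implies $\bar P'(\mathcal B_T)\to0$. This is contiguity. An estimator that is conditionally consistent for one member therefore has the same limit under all the others. □

**Remark 5.** The dominant mode of this family is driven by noise alone. By Result II, no such example exists within the class of systems with $(A,B)$ reachable and $Q_v$ known.

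## 8 Conclusions

We studied stable identification on the records for which LS fails, for Gaussian systems with measured states that start at rest. On those records S⁵ can converge to the wrong pole. The bias is not forced by the selection: when the input noise covariance is known, a scalar search recovers any stable system matrix at the optimal conditional rate $T^{-1/2}$. With any smaller circle in place of the unit circle, no estimator is conditionally consistent for every system.

Three extensions remain open: latent states, non-Gaussian noise, and the removal of A3 when the most likely unstable records have $\eta=0$.
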